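\documentclass[conference,a4paper]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Vout}{V_\textnormal{out}(\mathcal{G})}
\newcommand{\Nconn}{N_\textnormal{conn}}
\newcommand{\Ntree}{N_\textnormal{tree}}
\newcommand{\Nhit}{N_\textnormal{hit}}
\newcommand{\Niv}{N_\textnormal{(iv)}}
\newcommand{\opt}{\tilde{\ell}^*}

\begin{document}

\title{A Tighter Lower Bound for Binary Multi-Sender Uniprior Index Coding, Exact for Three Senders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-sender index coding with one-bit messages, where each receiver knows one message of its own and may request any of the others. Ong, Lim, and Ho (ISIT, 2013) bounded the optimal codelength from below by a pruning algorithm and from above by coding along connecting trees. They showed that the bounds meet when no message is known to two senders. We prove a new lower bound, valid for linear and nonlinear codes. It is never smaller than the pruning bound, and it can be larger by a factor arbitrarily close to two, the largest factor possible. It determines the optimal codelength for arbitrary requests whenever there are at most three senders, and also whenever each sender has at most two messages that are known to other senders. Neither threshold can be raised. For $S\geq 3$ senders, the saving beyond that of the message-connected leaf components is at most $S-2$ times the saving of connecting trees. This factor is best possible for $S=3,4$, and its linear growth in $S$ is necessary.
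\end{abstract}

\section{Introduction}

In multi-sender index coding, $n$ receivers are served by $S$ senders, each holding only some of the messages. We study the \emph{uniprior multicast} form of the problem, introduced by Ong, Lim, and Ho~\cite{olh13}. There are $n$ messages $x_1,\dotsc,x_n\in\{0,1\}$. Receiver $r$ knows $x_r$ and requests the messages indexed by a set $\mathcal{W}_r$ not containing $r$. Sender $s$ knows the messages indexed by a set $\M_s$, and every message is known to at least one sender.

\begin{definition}[Multi-Sender Index Code]
An index code assigns to each sender $s$ a codeword $\boldsymbol{c}_s\in\{0,1\}^{\ell_s}$ that is a function of $(x_i: i\in\M_s)$. For all values of the messages, each receiver $r$ must be able to compute $(x_i:i\in\mathcal{W}_r)$ from $x_r$ and $(\boldsymbol{c}_1,\dotsc,\boldsymbol{c}_S)$. The length of the code is $\tilde{\ell}=\sum_s\ell_s$, and $\opt$ is the least length of an index code.
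\end{definition}

For one sender, Ong and Ho~\cite{ongho12} determined $\opt$. For several senders, \cite{olh13} gives a lower bound based on pruning and appending, and an upper bound based on sending XORs of pairs of messages along trees. The two agree when the sets $\M_s$ are disjoint and, more generally, when the first phase of the pruning algorithm leaves nothing to be done. The same paper gives an instance, with four senders holding three messages each, in which coding along trees is suboptimal. The journal version~\cite{ohl16} uses the same approach, and a gap between the bounds remains there. We know of no later published improvement of either bound. Subsequent work on several senders has mostly treated unicast requests~\cite{sak16,thapa16,li19,aar19}, and uniprior problems with larger side information have been studied for one sender~\cite{mk17}.

This paper strengthens the lower bound of~\cite{olh13}. The new bound shows that, for one-bit messages, the counterexample just mentioned is minimal in both of its parameters: coding along trees is optimal among all codes if there are fewer than four senders, and also if every sender holds fewer than three messages. In the second case, messages known to only one sender need not be counted, so the result contains the one for disjoint senders. Our method is to bound the number of message vectors that can share a codeword. It uses the binary alphabet in an essential way, and Sec.~\ref{sec:example} shows that this cannot be avoided.

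\section{Graph Representations}

We use the two graphs of~\cite{olh13}, both on the vertex set $\mathcal{V}=\{1,\dotsc,n\}$.

\begin{definition}
The \emph{information-flow digraph} $\G$ has an arc $(j\rightarrow i)$ iff $j\in\mathcal{W}_i$. The \emph{message graph} $\U$ has an edge between distinct vertices $i$ and $j$ iff $i,j\in\M_s$ for some $s$.
\end{definition}

A \emph{leaf} is a vertex with no outgoing arc, and $\Vout$ is the number of non-leaf vertices. The message of a leaf is requested by nobody. We fix it to zero and remove it from every $\M_s$, which does not change $\opt$~\cite[App.~A]{olh13}. An \emph{input} is then one of the $2^{\Vout}$ binary vectors that vanish on the leaves.

\subsection{Terminology}

Sender $s$ \emph{knows} vertex $v$ if $v\in\M_s$. A non-leaf vertex, or its message, is \emph{shared} if at least two senders know it, and \emph{private} otherwise. A \emph{leaf SCC} is a strongly connected component of $\G$ that has at least two vertices and is left by no arc. It is \emph{message-connected} if it induces a connected subgraph of $\U$. The number of message-connected leaf SCCs is $\Nconn$.

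A vertex set is \emph{closed} if it contains no leaf and is left by no arc. Unions and intersections of closed sets are closed. A closed set contains every SCC that it meets, and a nonempty closed set contains a leaf SCC.

\begin{definition}
A \emph{connecting set} is a nonempty closed set $T$ for which the induced graph $\U[T]$ is connected. It is \emph{proper} if it meets no message-connected leaf SCC. Let $\Ntree$ be the largest number of pairwise disjoint proper connecting sets. Let $\Nhit$ be the least size of a vertex set that meets every proper connecting set.
\end{definition}

The proper connecting sets are the vertex sets of the \emph{connecting trees} of~\cite{olh13}. Thus $\Ntree$ is the best value of the parameter of that name in~\cite{olh13}. Clearly $\Ntree\leq\Nhit$.

\section{Results}

\subsection{Inputs That Share a Codeword}

Fix an index code of length $\tilde{\ell}$. A \emph{fiber} is the set of all inputs that produce a given value of $(\boldsymbol{c}_1,\dotsc,\boldsymbol{c}_S)$. Some fiber $F$ satisfies
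\begin{equation}
|F|\geq 2^{\Vout-\tilde{\ell}}. \label{eq:large}
\end{equation}
Bounding fibers is a standard approach for one sender~\cite{baryossef11,alon08}. Two lemmas describe what is special about them here. For inputs $x,y$, write $\Delta(x,y)=\{i: x_i\neq y_i\}$.

\begin{lemma}\label{lem:splice}
Let $x,y$ lie in a fiber $F$, and let $T$ be a connected component of $\U[\Delta(x,y)]$. Then $T=\Delta(x,z)$ for some $z\in F$, and $T$ is a connecting set.
\end{lemma}

\begin{IEEEproof}
Let $z$ equal $y$ on $T$ and $x$ elsewhere. Each $\M_s$ is a clique of $\U$, so it meets at most one component of $\U[\Delta(x,y)]$. Hence $z$ agrees on $\M_s$ with $x$ or with $y$. It follows that $z\in F$.

The set $T=\Delta(x,z)$ contains no leaf. If $j\in T$ and $(j\rightarrow i)$ is an arc, then receiver $i$ must distinguish $x$ from $z$. The codewords are equal, so $x_i\neq z_i$, that is, $i\in T$.
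\end{IEEEproof}

Lemma~\ref{lem:splice} extends the separation arguments of~\cite{olh13} and holds over any alphabet. The next lemma is specific to bits. Consider the vertices $i$ for which $x_i$ is not constant on a fiber $F$. Call two of them, $i$ and $j$, equivalent if $x_i\oplus x_j$ is constant on $F$. We call the equivalence classes the \emph{classes of $F$}. On each class, the members of $F$ take exactly two patterns, which are complementary. In particular, $\Delta(x,y)$ is a union of classes for all $x,y\in F$.

\begin{lemma}\label{lem:class}
Every class of a fiber is closed. At most $\Nconn$ classes meet message-connected leaf SCCs.
\end{lemma}

\begin{IEEEproof}
Let $j$ lie in a class of $F$, and let $(j\rightarrow i)$ be an arc. The decoder of receiver $i$ gives a map $\phi:\{0,1\}\to\{0,1\}$ with $x_j=\phi(x_i)$ on $F$. Since $x_j$ is not constant, neither $\phi$ nor $x_i$ is constant. So $\phi$ is the identity or the negation, and $i$ is in the class of $j$. Leaves are constant and lie in no class. The second claim follows because the classes are disjoint and each contains every SCC that it meets.
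\end{IEEEproof}

If every class were connected in $\U$, we would have $|F|\leq 2^{\Nconn+\Ntree}$, and coding along trees would be optimal. The work lies in controlling the classes that are not connected.

\subsection{A Tighter Lower Bound to $\opt$}

Our main result is the following.

\begin{theorem}[Lower bound]\label{thm:main}
Let $\lambda=1$ if $S\leq3$ or if each sender knows at most two shared messages, and let $\lambda=S-2$ otherwise. For one-bit messages,
\begin{equation}
\opt\geq\Vout-\Nconn-\min\{\Nhit,\ \lambda\Ntree\}. \label{eq:main}
\end{equation}
\end{theorem}

The proof is in Sec.~\ref{sec:lower}. The bound of~\cite[Thm.~1]{olh13} is
\begin{equation}
\opt\geq\Vout-\Nconn-\Niv, \label{eq:old}
\end{equation}
where $\Niv$ counts the iterations in the second phase of the pruning algorithm and depends on the choices made in it. We show in Appendix~A that no such choices make \eqref{eq:old} better than \eqref{eq:main}.

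\begin{proposition}\label{prop:compare}
Every run of \cite[Algorithm~1]{olh13} has $\Niv\geq\Nhit$.
\end{proposition}

The bound given by the term $\Nhit$ alone holds over any common alphabet of messages and code symbols, as \eqref{eq:old} does. It is an analog of the acyclic-subgraph bound of~\cite{baryossef11}. The exact results below come from the term $\lambda\Ntree$.

\subsection{Achievability}

We recall the code of~\cite[Thm.~2]{olh13}. Take the message-connected leaf SCCs together with $\Ntree$ disjoint proper connecting sets. In each of these sets, choose a spanning tree in $\U$ and send $x_i\oplus x_j$ for every tree edge $(i,j)$. Send all other requested messages uncoded. A receiver that requests a message from one of the sets belongs to that set, and so it can decode along the tree. Hence
\begin{equation}
\opt\leq\Vout-\Nconn-\Ntree. \label{eq:upper}
\end{equation}

The next theorem, proved in Sec.~\ref{sec:sharp}, shows that the factor $\lambda$ between \eqref{eq:main} and \eqref{eq:upper} reflects a gain that better codes can achieve.

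\begin{theorem}[Sharpness]\label{thm:sharp}
\begin{enumerate}
\item[(a)] There is an instance with $S=4$, $\Nconn=0$, $\Ntree=1$, and $\opt=\Vout-2$, in which one sender knows three shared messages and the others know two each.
\item[(b)] For every even $k\geq1000$ there is an instance with $S\leq4k+1$, $\Nconn=0$, $\Ntree<1000$, and $\opt\leq\Vout-k/2$.
\end{enumerate}
\end{theorem}

So the factor $S-2$ cannot be lowered at $S=4$, and it cannot be replaced by any $o(S)$. Part~(a) is a variant of the closing example of~\cite{olh13}, in which two senders know three shared messages.

\subsection{Special Cases}

\begin{corollary}\label{cor:exact}
Suppose that $S\leq3$, or that each sender knows at most two shared messages. Then, for one-bit messages and every $\G$,
\begin{equation}
\opt=\Vout-\Nconn-\Ntree. \label{eq:exact}
\end{equation}
It is enough that, for each connected component of $\U$, the senders who know its vertices satisfy one of the two conditions.
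\end{corollary}

\begin{IEEEproof}
The first claim is \eqref{eq:main} with $\lambda=1$, together with \eqref{eq:upper}. For the second, take any code and a component $C$, and set all messages outside $C$ to zero. The senders of $C$ then form a code for the instance in which all vertices outside $C$ are made leaves. The connecting sets and the message-connected leaf SCCs of that instance are the original ones that lie in $C$. Apply the first claim to it and sum over $C$, noting that different components have disjoint sets of senders.
\end{IEEEproof}

By Thm.~\ref{thm:sharp}(a), \eqref{eq:exact} can fail with four senders, even if only one of them knows three shared messages.

For three senders there is a closed formula in the case where, for example, the receivers form groups that exchange messages among themselves. Say that a leaf SCC has \emph{type $s$} if it contains a shared vertex and a private vertex of sender $s$, but no shared vertex known to $s$.

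\begin{corollary}\label{cor:formula}
Let $S=3$, let messages be bits, and let every shared vertex lie in a leaf SCC. Let $\alpha_s$ count the leaf SCCs of type $s$, and let $\alpha=\alpha_1+\alpha_2+\alpha_3$. Then
\[
\opt=\Vout-\Nconn-\min\bigl\{\lfloor\alpha/2\rfloor,\ \alpha-\max_s\alpha_s\bigr\}.
\]
\end{corollary}

\begin{IEEEproof}
A leaf SCC with a shared vertex fails to be message-connected iff it has a type, and the type is then unique. The union of two leaf SCCs of different types is a proper connecting set.

Conversely, let $T$ be a proper connecting set. It contains a leaf SCC that is not message-connected, so it does not lie within one $\M_s$. Being connected, it contains a shared vertex, and hence a leaf SCC of some type $s$. Now $T$ has vertices both inside and outside $\M_s$, so it contains a shared vertex known to $s$. The SCC of that vertex lies in $T$ and has a type other than $s$.

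Thus $\Ntree$ is the size of a maximum matching in the complete tripartite graph with parts of sizes $\alpha_1,\alpha_2,\alpha_3$. This is the stated minimum.
\end{IEEEproof}

In general, the packing problem in \eqref{eq:exact} is hard. The following is proved in Appendix~B.

\begin{corollary}\label{cor:hard}
Computing $\opt$ for one-bit messages is NP-hard when $S=2$. It is also NP-hard when $S$ is unrestricted and every sender knows at most two messages.
\end{corollary}

\subsection{An Example}\label{sec:example}

Let $\Gamma$ be a simple graph on $\{1,\dotsc,k\}$. Form an instance with vertices $a_i,b_i$ and arcs in both directions between $a_i$ and $b_i$. For each edge $ij$ of $\Gamma$, one sender knows $\{a_i,b_j\}$ and another knows $\{a_j,b_i\}$. Any vertex not yet known to a sender gets a sender of its own.

The closed sets are the sets $\{a_i,b_i:i\in D\}$. Such a set induces in $\U$ the bipartite double cover of $\Gamma[D]$, which is connected iff $\Gamma[D]$ is connected and contains an odd cycle. So $\Nconn=0$, and $\Ntree$ is the largest number $\nu(\Gamma)$ of vertex-disjoint odd cycles in $\Gamma$. Also, $\Nhit$ is the least number of vertices whose deletion makes $\Gamma$ bipartite. Corollary~\ref{cor:exact} gives
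\begin{equation}
\opt=2k-\nu(\Gamma). \label{eq:odd}
\end{equation}

For the complete graph, $\opt=2k-\lfloor k/3\rfloor$, whereas by Proposition~\ref{prop:compare} the bound \eqref{eq:old} is at most $k+2$. For a larger gap, fix $\epsilon>0$. Erd\H{o}s~\cite{erdos59} showed that for all large $k$ there is a graph on $k$ vertices with girth above $1/\epsilon$ and independence number below $\epsilon k$. For that graph, \eqref{eq:main} is at least $(2-\epsilon)k$, while \eqref{eq:old} is at most $(1+2\epsilon)k$. The ratio thus approaches two. It can never exceed two: $\opt\leq\Vout$, and $\Nconn+\Niv$ is at most the number of leaf SCCs~\cite[Sec.~IV-A]{olh13}, which is at most $\Vout/2$.

The same family shows why the alphabet matters. If $\Gamma$ consists of three disjoint copies of $K_4$, then $\opt=21$. If each message has three bits instead, each of the twelve triangles of $\Gamma$ can be coded along a tree on its own bits. This uses $72-12=60$ bits, or $20$ per bit of message length. So \eqref{eq:exact} cannot follow from any bound that scales to longer messages, as those of~\cite{olh13,ohl16} do.

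\section{Proof of Theorem~\ref{thm:main} (Lower Bound)}\label{sec:lower}

Fix a code and a fiber $F$ satisfying \eqref{eq:large}. The exponent in \eqref{eq:large} is an integer. So, to prove $\tilde{\ell}\geq\Vout-N$ for an integer $N$, it suffices to show that $|F|<2^{N+1}$.

\subsection{The Hitting Bound}

Take $\Nhit$ vertices meeting all proper connecting sets, and add one vertex from each message-connected leaf SCC. The resulting set meets every connecting set. By Lemma~\ref{lem:splice}, distinct members of $F$ differ somewhere on it. Hence $|F|\leq2^{\Nconn+\Nhit}$. The same count works over any alphabet.

\subsection{At Most Two Shared Messages per Sender}

Assume that each sender knows at most two shared vertices. We show that $|F|\leq2^{\Nconn+\Ntree}$. We start from the familiar fact that Boolean constraints on two variables are preserved by majority~\cite{schaefer78}.

\begin{lemma}\label{lem:majority}
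For any $x,y,w\in F$, some $m\in F$ equals the majority of $x,y,w$ at every shared vertex.
\end{lemma}

\begin{IEEEproof}
Define $m$ on the shared vertices by majority. At each of them, at least two of $x,y,w$ agree with $m$. So for each sender, one of $x,y,w$ agrees with $m$ on all of that sender's shared vertices, there being at most two. Copy the sender's private bits from that input. Every sender then sends on $m$ the codeword that it sends on $F$.
\end{IEEEproof}

\begin{lemma}\label{lem:connected}
Every class $K$ of $F$ that contains a shared vertex is connected in $\U$.
\end{lemma}

\begin{IEEEproof}
Let $i\in K$ be shared. Among the pairs $x,y\in F$ with $x_i\neq y_i$, choose one that differs at the fewest shared vertices.

Suppose that $x$ and $y$ differ at a shared vertex $j\notin K$. Some $w\in F$ has $w_i\oplus w_j\neq x_i\oplus x_j$. After exchanging $x$ and $y$ if necessary, we have $w_i=y_i$ and $w_j=x_j$. The input $m$ of Lemma~\ref{lem:majority} differs from $x$ at $i$. It agrees with $x$ at $j$ and at every shared vertex where $x$ and $y$ agree. This contradicts the choice of the pair. So all shared vertices of $\Delta(x,y)$ lie in $K$.

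Let $T$ be the component of $\U[\Delta(x,y)]$ containing $i$. By Lemma~\ref{lem:splice} it is a union of classes, so $K\subseteq T$. The neighbors of a private vertex are pairwise adjacent. Therefore a shortest path in $\U[T]$ between two vertices of $K$ has only shared interior vertices, and these lie in $K$.
\end{IEEEproof}

Suppose now that distinct $x,y\in F$ agree on all connected classes. By Lemma~\ref{lem:connected}, $\Delta(x,y)$ consists of private vertices. Adjacent private vertices belong to the same sender, so any component $T$ of $\U[\Delta(x,y)]$ is a clique. By Lemma~\ref{lem:splice}, $T$ contains a class. This class is connected, and $x,y$ differ on it, a contradiction.

A member of $F$ is therefore determined by one bit for each connected class. By Lemma~\ref{lem:class}, the connected classes are disjoint connecting sets, and all but at most $\Nconn$ of them are proper. So $|F|\leq2^{\Nconn+\Ntree}$.

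\subsection{Arbitrary Senders: Reduction to a Multigraph}

We now drop the assumption on shared messages. By adding senders who know nothing, we may assume $S\geq3$. It remains to prove
\begin{equation}
|F|<2^{\Nconn+(S-2)\Ntree+1}. \label{eq:goal}
\end{equation}

Throughout, ``class'' means a class of $F$. First discard every class that meets a message-connected leaf SCC. Then repeat the following step for as long as possible: find a connecting set that lies in the union of the remaining classes and meets at most $S-2$ of them, record it, and discard the classes that it meets. Let $g$ sets be recorded, and let $R$ be the union of the classes left at the end. Then
\begin{equation}
\text{each connecting set in $R$ meets at least $S-1$ classes.} \label{eq:long}
\end{equation}

Let $k$ be the largest number of disjoint connecting sets in $R$. These sets and the recorded ones are proper and pairwise disjoint, so $g+k\leq\Ntree$. At most $\Nconn+(S-2)g$ classes were discarded. Fixing their most frequent joint pattern gives a set $F'\subseteq F$ whose members agree outside $R$ and which satisfies
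\[
|F'|\geq 2^{-\Nconn-(S-2)g}\,|F|.
\]
So \eqref{eq:goal} will follow from
\begin{equation}
|F'|<2^{(S-2)k+1}. \label{eq:goal2}
\end{equation}
If $k=0$, then $|F'|=1$ by Lemma~\ref{lem:splice}. Assume from now on that $k\geq1$.

For a nonempty set $T$ of non-leaf vertices, define a simple graph $L(T)$. Its nodes are the senders who know some vertex of $T$. Two senders are adjacent if both know a vertex of $T$, which we call a \emph{witness} of the edge. Since $\U[T]$ is the union of the cliques $\M_s\cap T$, it is connected iff $L(T)$ is connected.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item[(a)] For every connecting set $T\subseteq R$, all $S$ senders are nodes of $L(T)$.
\item[(b)] For every class $K\subseteq R$, the graph $L(K)$ has at most one edge.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Suppose that $L(T)$ has at most $S-1$ nodes. Choose a spanning tree of $L(T)$ and a witness in $T$ for each tree edge. If $L(T)$ has just one node, choose any one vertex of $T$ instead. At most $S-2$ vertices are chosen. Let $T'$ be the intersection of $T$ with the union of their classes. Then $T'$ is nonempty and closed. Also $L(T')$ is a subgraph of $L(T)$ containing the spanning tree, so it is connected. This contradicts \eqref{eq:long}.

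(b) By (a) and $k\geq1$, the graph $L(R)$ is connected and has all $S$ senders as nodes. If $L(K)$ has two edges, extend them to a spanning tree of $L(R)$ using $S-3$ further edges. Choose a witness in $R$ for each further edge. The union of $K$ and the classes of these witnesses is a connecting set made of at most $S-2$ classes. This again contradicts \eqref{eq:long}.
\end{IEEEproof}

Define a multigraph $\Lambda$ on the $S$ senders by taking, for each class $K\subseteq R$, the edge of $L(K)$ if there is one. We identify this edge with $K$. The union of the classes in a spanning tree of $\Lambda$ is a connecting set in $R$. Hence $\Lambda$ does not have $k+1$ edge-disjoint spanning trees.

We use the theorem of Tutte~\cite{tutte61} and Nash-Williams~\cite{nw61}: a multigraph has $t$ edge-disjoint spanning trees iff, for every $p$ and every partition of its nodes into $p$ nonempty parts, at least $t(p-1)$ edges join different parts. (It plays a similar role in secret-key generation~\cite{pin10}.) We obtain a partition $P_1,\dotsc,P_p$ of the senders, with $2\leq p\leq S$, for which the number $e$ of edges between different parts satisfies
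\begin{equation}
e\leq(k+1)(p-1)-1. \label{eq:cross}
\end{equation}

\subsection{Evaluating the Lower Bound}

Say that a part knows a vertex if one of its senders does. The \emph{boundary} of $P_i$ is the set of vertices of $R$ known both to $P_i$ and to some other part. The next lemma applies to all fibers of the code, and we will use it for fibers other than $F$.

\begin{lemma}\label{lem:boundary}
If two inputs lie in a common fiber, agree outside $R$, and agree on the boundary of some part $P_i$, then they are equal.
\end{lemma}

\begin{IEEEproof}
Otherwise, by Lemma~\ref{lem:splice}, they differ throughout a connecting set $T\subseteq R$. By Lemma~\ref{lem:structure}(a), $L(T)$ is a connected graph on all the senders. So it has an edge leaving $P_i$, and a witness of this edge in $T$ lies in the boundary of $P_i$.
\end{IEEEproof}

Each boundary vertex of $P_i$ belongs to a class that is an edge of $\Lambda$ leaving $P_i$. By Lemma~\ref{lem:boundary}, one bit from each such class determines a member of $F'$. Some part is left by at most $2e/p$ edges, so
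\begin{equation}
|F'|\leq2^{2e/p}. \label{eq:degree}
\end{equation}

\subsubsection{Two parts}
Here \eqref{eq:cross} and \eqref{eq:degree} give $|F'|\leq2^k$, which implies \eqref{eq:goal2}.

\subsubsection{Four or more parts}
By \eqref{eq:cross},
\[
(p-2)k+1-\frac{2e}{p}\geq\frac{(p^2-4p+2)k-(p-4)}{p}.
\]
The right side is positive for $p\geq4$ and $k\geq1$. Since $p\leq S$, \eqref{eq:degree} implies \eqref{eq:goal2}.

\subsubsection{Three parts}
Now $e\leq2k+1$, and \eqref{eq:degree} is too weak when $S=3$. We prove instead that
\begin{equation}
|F'|^2\leq2^e. \label{eq:square}
\end{equation}
The count below follows the idea behind a conditional entropy inequality of Kaced, Romashchenko, and Vereshchagin~\cite[Thm.~1]{krv18}.

For $i<j$, let $R_{ij}$ be the set of vertices of $R$ known to both $P_i$ and $P_j$, and let $e_{ij}$ be the number of edges of $\Lambda$ between these parts. The members of $F'$ take at most $2^{e_{ij}}$ patterns on $R_{ij}$. Let $\Pi$ be the set of ordered pairs $(x,y)\in F'\times F'$ that agree on $R_{12}$. By the Cauchy--Schwarz inequality,
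\begin{equation}
|\Pi|\geq 2^{-e_{12}}\,|F'|^2. \label{eq:cs}
\end{equation}

We claim that $(x,y)\in\Pi$ is determined by the pattern of $x$ on $R_{13}$ and the pattern of $y$ on $R_{23}$. Fix $w\in F'$. For $(x,y)\in\Pi$, define an input $h(x,y)$ by
\[
h(x,y)_v=\begin{cases}
x_v & \text{if $P_1$ knows $v$},\\
y_v & \text{if $P_2$ knows $v$},\\
w_v & \text{otherwise}.
\end{cases}
\]
The first two cases are consistent, because $x$ and $y$ agree on $R_{12}$ and outside $R$. The input $h(x,y)$ agrees with $w$ outside $R$. On it, the senders in $P_1\cup P_2$ send the codewords that they send on $F$. On the vertices known to $P_3$, it equals $x$ on $R_{13}$, $y$ on $R_{23}$, and $w$ elsewhere.

Suppose that $(x,y),(x',y')\in\Pi$, with $x=x'$ on $R_{13}$ and $y=y'$ on $R_{23}$. Then $h(x,y)$ and $h(x',y')$ agree on every vertex known to $P_3$. So every sender sends the same codeword on both, and they lie in a common fiber. Lemma~\ref{lem:boundary}, applied to $P_3$, shows that they are equal. Thus $x$ and $x'$ agree on every vertex known to $P_1$, and the same lemma gives $x=x'$. Likewise $y=y'$. This proves the claim.

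Hence $|\Pi|\leq2^{e_{13}+e_{23}}$, which together with \eqref{eq:cs} gives \eqref{eq:square}. So $|F'|\leq2^{k+1/2}$, and \eqref{eq:goal2} holds in this case too. The proof of Thm.~\ref{thm:main} is complete. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:sharp} (Sharpness)}\label{sec:sharp}

Both parts use one construction. Take a finite set $I$ and a list of $J$ pairs $(i,N)$, with $i\in I$ and $N\subseteq I\setminus\{i\}$, such that each $i\in I$ is the first entry of some pair. The \emph{star instance} of the list has a vertex $a_i$ for each $i\in I$, and a central sender who knows all the $a_i$. For each pair $(i,N)$ in the list, it has one further vertex $b$, arcs in both directions between $b$ and $a_i$, and a sender who knows $\{b\}\cup\{a_j:j\in N\}$. Thus $S=J+1$ and $\Vout=|I|+J$.

There is one leaf SCC for each $i\in I$. A connecting set is the union of the SCCs indexed by some nonempty $D\subseteq I$. Since none of its vertices $b$ is isolated in it, every pair $(i,N)$ in the list satisfies
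\begin{equation}
i\in D\ \Longrightarrow\ D\cap N\neq\varnothing. \label{eq:stop}
\end{equation}

Now let $B_1,\dotsc,B_r$ be subsets of $I$ with union $I$, and list the pair $(i,B_t\setminus\{i\})$ for every $t$ and every $i\in B_t$. The central sender sends $\bigoplus_{j\in B_t}x_{a_j}$ for each $t$. Every other sender sends the XOR of all its messages. From these bits, anyone can compute $x_b\oplus x_{a_i}$ for each pair, so all requests are met. Hence
\begin{equation}
\opt\leq J+r=\Vout-(|I|-r). \label{eq:parity}
\end{equation}
For this list, \eqref{eq:stop} says that no $B_t$ meets $D$ in exactly one element.

(a) Take $I=B_1=\{1,2,3\}$ and $r=1$. The shared vertices are $a_1,a_2,a_3$. The central sender knows all three, and each other sender knows two. The connecting sets are those with $|D|\geq2$, so $\Nconn=0$ and $\Ntree=1$. By \eqref{eq:parity} and Thm.~\ref{thm:main}, $\opt=\Vout-2$.

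(b) Take $|I|=k$ and $r=k/2$. We choose the sets $B_t$ by the usual random construction of expander codes~\cite{ss96}. Each $i\in I$ draws four indices $t$ uniformly and independently, and joins the corresponding sets. Then $J\leq4k$.

Let $|D|=j\leq k/1000$. If no $B_t$ meets $D$ in exactly one element, then the $4j$ draws made by $D$ use at most $2j$ indices. The probability that this happens for some nonempty $D$ of size at most $k/1000$ is at most
\begin{align*}
\sum_{1\leq j\leq k/1000}\binom{k}{j}\binom{r}{2j}\Bigl(\frac{2j}{r}\Bigr)^{4j}
&\leq\sum_{1\leq j\leq k/1000}\Bigl(\frac{16\mathrm{e}^3j}{k}\Bigr)^{j}\\
&\leq\sum_{j\geq1}3^{-j}<1.
\end{align*}
So for some choice of the sets, every connecting set has $|D|>k/1000\geq1$. Then $\Nconn=0$ and $\Ntree<1000$, and \eqref{eq:parity} gives the claimed length. \hfill$\blacksquare$

\section{Discussions and Future Work}

Corollary~\ref{cor:exact} extends the optimality of linear codes for one-bit messages from one sender~\cite{ongho12} to three. It does not extend to every number of senders, as we show in Appendix~C.

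\begin{proposition}\label{prop:nonlinear}
There is a multi-sender uniprior multicast instance with one-bit messages in which a nonlinear code is shorter than every $\mathbb{F}_2$-linear code.
\end{proposition}

Nonlinear codes are known to help for other forms of side information, even with one sender~\cite{ls09}. Here they help only because of the sender constraints. Our instance uses many senders, and we do not know whether linear codes are always optimal with four. We have also not determined $\opt$ for all instances with $S\geq4$, or the best value of $\lambda$ for $S\geq5$. Thms.~\ref{thm:main} and~\ref{thm:sharp} show that this value grows linearly in $S$.

\section*{Appendix A}

We prove Proposition~\ref{prop:compare}. Each step of \cite[Algorithm~1]{olh13} changes the current graphs in one of the following ways.
\begin{enumerate}
\item[(i)] It \emph{prunes} a vertex, deleting all its outgoing arcs.
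\item[(ii)] It takes a leaf SCC that meets two components of $\U$, and adds an arc from it to a new leaf.
\item[(iii)] It takes a leaf SCC $C$, a nonempty proper subset $C'\subset C$, and a set $C''$ disjoint from $C$ that has at most one non-leaf vertex. Every $\U$-neighbor of $C'$ outside $C'$ must lie in $C''$ or have a directed path to $C''$. It adds an arc from a vertex of $C'$ to the non-leaf vertex of $C''$, or to any vertex of $C''$ if all are leaves.
\item[(iv)] It adds edges to $\U$.
\end{enumerate}
The algorithm stops when no leaf SCC remains, having pruned $\Nconn+\Niv$ times~\cite[Sec.~IV-C]{olh13}. Its first $\Nconn$ prunings are made in the original message-connected leaf SCCs.

Suppose that a connecting set $T$ of the original instance contains no vertex that is ever pruned. We check that $T$ remains a connecting set after each step. Steps (i) and (iv) clearly preserve this. In step (ii), $T$ cannot meet the SCC, since it would then contain the SCC and be disconnected.

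In step (iii), suppose that the new arc starts in $T$. Then $C\subseteq T$. As $T$ is connected and strictly contains $C'$, it contains a neighbor of $C'$ outside $C'$. Being closed, it then contains a vertex of $C''$. That vertex is not a leaf, so it is the head of the new arc. Hence $T$ stays closed.

At the end, $T$ is nonempty and closed, so it contains a leaf SCC. This is a contradiction. Thus the pruned vertices meet every connecting set. The first $\Nconn$ of them lie in no proper connecting set, so $\Niv\geq\Nhit$. \hfill$\blacksquare$

\section*{Appendix B}

We prove Corollary~\ref{cor:hard} using two NP-complete problems, set packing and partition into triangles~\cite{gj79}.

Take a family of nonempty sets. For each element $u$, create vertices $a_u,b_u$ with arcs in both directions, where $a_u$ is private to sender~1 and $b_u$ to sender~2. For each set $A$ of the family, create a vertex $v_A$ known to both senders, with arcs to all $a_u$, $u\in A$. Then $\Nconn=0$, and each $T_A=\{v_A\}\cup\{a_u,b_u:u\in A\}$ is a connecting set. Every connecting set contains some pair $a_u,b_u$, hence a shared vertex $v_A$, and hence $T_A$. So $\Ntree$ is the largest number of disjoint sets in the family, and by \eqref{eq:exact} it can be read off from $\opt$.

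For the second claim, a graph $\Gamma$ on $k$ vertices can be partitioned into triangles iff $\nu(\Gamma)=k/3$. By \eqref{eq:odd}, this holds iff $\opt=5k/3$ in the instance of Sec.~\ref{sec:example}. \hfill$\blacksquare$

\section*{Appendix C}

We prove Proposition~\ref{prop:nonlinear}. The idea of setting arithmetic modulo four against the Fano configuration is due to Dougherty, Freiling, and Zeger~\cite{dfz05}.

Let $I=\mathbb{Z}_4^3\setminus\{0\}$. For all $\chi\in\mathbb{Z}_4^3$ and $v\in I$ with $\chi\cdot v=2$, list the pair
\[
\bigl(v,\ \{w\in I\setminus\{v\}:\chi\cdot w\neq0\}\bigr).
\]
Every $v\in I$ occurs. Consider the star instance of this list, which has $\Vout=J+63$.

\emph{A code of length $J+6$.} The central sender sends $z=\sum_{w\in I}x_{a_w}w\in\mathbb{Z}_4^3$, using six bits. For $t\in\mathbb{Z}_4=\{0,1,2,3\}$, let $\mu(t)=\lfloor t/2\rfloor$. The sender for $(\chi,v)$, with private vertex $b$, can compute $t=\sum_{w\neq v}x_{a_w}(\chi\cdot w)\in\mathbb{Z}_4$. It sends $x_b\oplus\mu(t)$. Since $\chi\cdot z=t+2x_{a_v}$, we have $\mu(\chi\cdot z)=\mu(t)\oplus x_{a_v}$. So anyone can compute $x_b\oplus x_{a_v}$, and all requests are met.

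\emph{No linear code is as short.} Suppose that an $\mathbb{F}_2$-linear code has length at most $J+6$. Its kernel is a fiber of dimension at least $57$. By Lemma~\ref{lem:splice}, the support of a kernel vector is a union of connecting sets, so the vector is constant on each SCC. The kernel therefore projects injectively, on the coordinates $a_v$, onto a subspace $W\subseteq\mathbb{F}_2^I$. The quotient $\mathbb{F}_2^I/W$ has dimension at most six. Let $u_v$ be the image in it of the unit vector at $v$, and let $u_0=0$. For a subgroup $H$ of $\mathbb{Z}_4^3$, let $Q(H)$ be the span of $\{u_w:w\in H\}$. We claim that
\begin{equation}
v\notin H\ \Longrightarrow\ u_v\notin Q(H). \label{eq:embed}
\end{equation}

The group $\mathbb{Z}_4^3/H$ is a product of cyclic groups of orders two and four. So if $v\notin H$, some $\chi$ vanishes on $H$ but not at $v$. Doubling $\chi$ if necessary, we have $\chi\cdot v=2$. If $u_v\in Q(H)$, then some vector of $W$ has a support that contains $v$ and lies in $H\cup\{v\}$. The support of the corresponding kernel vector includes a connecting set containing $a_v$. This set violates \eqref{eq:stop} for the pair of $(\chi,v)$, which proves \eqref{eq:embed}.

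Every subgroup lies on a chain from $\{0\}$ to $\mathbb{Z}_4^3$ with six steps of index two. By \eqref{eq:embed}, $Q$ increases strictly along the chain, so $\dim Q(H)=\log_2|H|$. Next, one can pass from $H$ to $H+H'$ by steps of index two, each adjoining an element $v\in H'$. By \eqref{eq:embed} and the dimension formula, each step enlarges $Q$ by exactly the span of $u_v$. This gives the first identity below, and the second follows by comparing dimensions:
\begin{align*}
Q(H+H')&=Q(H)+Q(H'),\\
Q(H\cap H')&=Q(H)\cap Q(H').
\end{align*}

Write elements of $\mathbb{Z}_4^3$ as strings, and write $Q\langle\cdots\rangle$ for $Q$ of a generated subgroup. By the first identity, $u_{111}=q_1+q_2+q_3$ with $q_1\in Q\langle100\rangle$, $q_2\in Q\langle010\rangle$, and $q_3\in Q\langle001\rangle$. Then
\[
q_1+q_2\in Q\langle100,010\rangle\cap Q\langle111,001\rangle=Q\langle110\rangle.
\]
In the same way, $q_1+q_3\in Q\langle101\rangle$ and $q_2+q_3\in Q\langle011\rangle$. Over $\mathbb{F}_2$ the third of these vectors is the sum of the first two, so
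\[
q_2+q_3\in Q\langle011\rangle\cap Q\langle110,101\rangle=Q\langle022\rangle.
\]
Hence $u_{111}\in Q\langle100,022\rangle$. Since $111\notin\langle100,022\rangle$, this contradicts \eqref{eq:embed}. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{olh13}
L.~Ong, F.~Lim, and C.~K. Ho, ``The multi-sender multicast index coding,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2013. Extended and corrected version: arXiv:1305.2679.

\bibitem{ongho12}
L.~Ong and C.~K. Ho, ``Optimal index codes for a class of multicast networks with receiver side information,'' in \emph{Proc. IEEE Int. Conf. Commun. (ICC)}, 2012.

\bibitem{ohl16}
L.~Ong, C.~K. Ho, and F.~Lim, ``The single-uniprior index-coding problem: The single-sender case and the multi-sender extension,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016. arXiv:1412.1520.

\bibitem{sak16}
P.~Sadeghi, F.~Arbabjolfaei, and Y.-H. Kim, ``Distributed index coding,'' in \emph{Proc. IEEE Inf. Theory Workshop (ITW)}, 2016.

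\bibitem{thapa16}
C.~Thapa, L.~Ong, and S.~J. Johnson, ``Graph-theoretic approaches to two-sender index coding,'' arXiv:1609.08878, 2016.

\bibitem{li19}
M.~Li, L.~Ong, and S.~J. Johnson, ``Cooperative multi-sender index coding,'' arXiv:1701.03877, 2017.

\bibitem{aar19}
C.~Arunachala, V.~Aggarwal, and B.~S. Rajan, ``On the optimal broadcast rate of the two-sender unicast index coding problem with fully-participated interactions,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~12, pp. 8612--8623, 2019.

\bibitem{mk17}
V.~K. Mareedu and P.~Krishnan, ``Uniprior index coding,'' arXiv:1701.06273, 2017.

\bibitem{baryossef11}
Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, pp. 1479--1494, 2011.

\bibitem{alon08}
N.~Alon, A.~Hassidim, E.~Lubetzky, U.~Stav, and A.~Weinstein, ``Broadcasting with side information,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci. (FOCS)}, 2008.

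\bibitem{erdos59}
P.~Erd\H{o}s, ``Graph theory and probability,'' \emph{Canad. J. Math.}, vol.~11, pp. 34--38, 1959.

\bibitem{schaefer78}
T.~J. Schaefer, ``The complexity of satisfiability problems,'' in \emph{Proc. ACM Symp. Theory Comput. (STOC)}, 1978, pp. 216--226.

\bibitem{tutte61}
W.~T. Tutte, ``On the problem of decomposing a graph into $n$ connected factors,'' \emph{J. London Math. Soc.}, vol.~36, pp. 221--230, 1961.

\bibitem{nw61}
C.~St.~J.~A. Nash-Williams, ``Edge-disjoint spanning trees of finite graphs,'' \emph{J. London Math. Soc.}, vol.~36, pp. 445--450, 1961.

\bibitem{pin10}
S.~Nitinawarat, C.~Ye, A.~Barg, P.~Narayan, and A.~Reznik, ``Secret key generation for a pairwise independent network model,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~12, 2010. arXiv:1007.3518.

\bibitem{krv18}
T.~Kaced, A.~Romashchenko, and N.~Vereshchagin, ``A conditional information inequality and its combinatorial applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~5, 2018. arXiv:1501.04867.

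\bibitem{ss96}
M.~Sipser and D.~A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~6, pp. 1710--1722, 1996.

\bibitem{ls09}
E.~Lubetzky and U.~Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, pp. 3544--3551, 2009.

\bibitem{gj79}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. Freeman, 1979.

\bibitem{dfz05}
R.~Dougherty, C.~Freiling, and K.~Zeger, ``Insufficiency of linear coding in network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~8, pp. 2745--2759, 2005.

\end{thebibliography}

\end{document}
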